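# Saferating: Using Side Information Without Exceeding the Expected Log Loss of Bradley–Terry Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating systems for language models save human votes by borrowing from benchmarks, LLM judges and related tasks. When these sources mislead, the result can be worse than plain Bradley–Terry maximum likelihood. We show that this risk can be removed exactly, in finite samples. For $k$ models and $n$ binary votes, with $k$ and $n/k$ at least polylogarithmic in $n$, we construct Saferating, a randomized wrapper around any system with bounded log-odds. On every dataset, its expected leave-one-out log loss is at most that of maximum likelihood. Its expected test loss is therefore no larger under any distribution of i.i.d. games, with no Bradley–Terry assumption. On well-connected, balanced data with bounded fitted ratings, it keeps the advantage of the wrapped system up to a factor $1-O(\varepsilon)$ and an additive $O(\varepsilon k/n)$. Saferating adds a correction that depends on the pair being compared. We prove that this is necessary: on samples where maximum likelihood ratings exist, no other system that reports only ratings is safe. We also prove that keeping such gains requires $k$ of order at least $\log n/\log\log n$.

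## 1 Introduction

Leaderboards for large language models (LLMs) are fitted to human votes between pairs of answers, usually by maximum likelihood estimation (MLE) in the Bradley–Terry (BT) model (Bradley and Terry, 1952; Chiang et al., 2024). Votes are expensive, while benchmark scores, LLM judgments and votes on other tasks are cheap or already available.

**Ratings with Side Information** Polyrating (Dekoninck et al., 2025) uses these sources through Gaussian priors and reports savings of up to 77% of the votes. Its authors ask that a rating system both exploit existing information and retain the optimality of the univariate MLE. They prove that the two methods have the same limit with infinitely many votes.

**Limitations of Current Guarantees** Side information matters when votes are scarce, and the limit says nothing about this regime. Oracle inequalities do not settle it either, since their remainder terms allow the new system to lose. One would like a system that keeps the savings and is *never* worse in expectation, however misleading the side information is.

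For a Gaussian mean, James and Stein (1961) provide such a free improvement. Votes, however, have a finite sample space, where the classical results are negative. The MLE of any number of independent binomial proportions is admissible under squared error, and combining admissible rules on finite sample spaces produces no Stein effect (Johnson, 1971; Gutmann, 1982).

**This Work: Saferating** We show that a free improvement nevertheless exists for leaderboards. Saferating wraps a candidate system, such as Polyrating, and has two parts. A gate moves the MLE toward the candidate when held-out votes support doing so. It keeps nearly all of the candidate's advantage but can add up to $n^{-14}$ to the loss.

The second part pays for this harm. For a Bayesian predictor, the influence of one game on the leave-one-out log-odds of another is symmetric in the two games. We prove that the MLE violates this symmetry near every well-connected, balanced dataset with bounded ratings. The violation can be converted into a gain that is nonnegative on every dataset and exceeds the harm wherever the gate can open.

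**Main Contributions** For binary votes and log loss, our contributions are:

- A system that, for $k$ and $n/k$ at least polylogarithmic, never has larger expected leave-one-out loss than the MLE and keeps almost all of a bounded candidate's advantage on regular data (§4.1).
- A resulting bound on test loss for near-uniform pairings and win probabilities bounded away from zero, without the BT assumption (§4.2).
- Impossibility results showing that the pair-dependent correction, cycles in the comparison graph and a growing number of models are all needed (§4.3).

## 2 Rating Systems

**Preference Datasets** There are $k\ge2$ models and $n$ training games, and we write $m=n/k$. A game is a pair $(z,y)$. The context $z$ names two models $i<j$ and may contain other features, such as the query or answer lengths. We set $x=e_i-e_j$. The result is $y=1$ if $i$ wins and $y=0$ otherwise. Side information is treated as fixed.

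**Baseline** Let $\sigma$ be the logistic function. Predicting log-odds $\eta$ costs $\ell(\eta,y)=\log(1+e^\eta)-y\eta$. Ratings are vectors $R\in\mathbb R^k$ with sum zero, and their loss on a dataset $D$ is
$$\mathcal L(D,R)=\sum_{t\in D}\ell(x_t\cdot R,y_t).$$
The MLE $\hat R(D)$ *exists* if this function has a unique minimizer. Given a training set $S$, the baseline predicts $F_0(S,z)=x\cdot\hat R(S)$, or $0$ if the MLE does not exist.

**Measuring Performance** A *predictor* is a possibly randomized map $F(S,z)$ to log-odds that ignores the order of $S$. It *reports ratings* if $F(S,z)=x\cdot R(S)$ for some possibly randomized $R(S)$. Its leave-one-out loss on a dataset $D$ of $n+1$ games is
$$\mathrm{LOO}(F,D)=\frac1{n+1}\sum_{t\in D}\mathbb E\,\ell\big(F(D-t,z_t),y_t\big),$$
where the expectation is over the predictor's own randomness. If the games are i.i.d. from $P$, then $\mathbb E\,\mathrm{LOO}(F,D)$ equals the expected test loss $\mathrm{Risk}_P(F)$.

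**Regular Data** Let $\lambda_2(D)$ be the second smallest eigenvalue of the Laplacian $\sum_{t\in D}x_tx_t^\top$. Let $\deg(D)$ be the largest number of games played by one model. We call $D$ *$K$-balanced* if
$$\lambda_2(D)\ge m/K,\qquad \deg(D)\le Km,\qquad\text{no pair meets more than } m/\log n\text{ times}.$$
We call it *$K$-regular* if, in addition, its MLE exists and $\|\hat R(D)\|_\infty\le K$. These conditions can be checked from the data.

## 3 Saferating

### 3.1 Design Goals

**1) Safety** The loss should not exceed that of $F_0$, with no remainder term and no assumption on the votes or the side information.

**2) Retained Gains** If a candidate system beats the MLE, nearly all of its advantage should survive.

**3) Generality** The candidate $F_1$ should be a black box. We require only that its log-odds lie in $[-2K,2K]$, which clipping ensures. It may use any side information and any features.

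### 3.2 Saferating

Fix $K\ge2$ and $\varepsilon\in(0,1/2)$. With a sufficiently small constant $c_1=c_1(K)>0$, set
$$\nu=c_1\varepsilon^2,\quad \beta=\frac{\sigma'(2K)\,\varepsilon}{8},\quad L=15\log n,\quad Q=\varepsilon\nu k,\quad d=2K\nu m,\quad r=\frac{6K}{\sigma'(2K)}\sqrt{\frac{\nu k}{m}}.$$

**Learning a Shift** Place each game of $S$ independently in a hold-out set $U$ with probability $\nu$, and otherwise in $T$. Let $f=F_1(T,\cdot)$. Let $R_T$ minimize $\mathcal L(T,\cdot)$ over ratings with $\|R\|_\infty\le K$, breaking ties by least Euclidean norm. The proposed shift is
$$w(z)=(1-\varepsilon)\big(f(z)-x\cdot R_T\big).$$
We write $F_1^\nu$ and $F_0^\nu$ for the predictors $f(z)$ and $x\cdot R_T$. They are the candidate and the bounded MLE, each trained on a random $1-\nu$ share of the games.

**Gating the Shift** For a game $t$, put $\gamma_t=\ell(x_t\cdot R_T,y_t)-\ell(f(z_t),y_t)$. We measure the evidence for the candidate and the irregularity of the hold-out set by
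$$Y(U)=(1-\varepsilon)\sum_{t\in U}\gamma_t,\qquad
\rho(U)=\max\left\{\frac{\deg(U)}d,\ \frac{\|\hat R(T\cup U)\|_\infty}K,\ \frac{\|\hat R(T\cup U)-R_T\|_2}r\right\}.$$
We set $\rho(U)=\infty$ if this MLE does not exist or if $T$ is not $2K$-balanced. The gate is
$$\varphi(U)=\psi(U)\,\mathbf 1[\rho(U)\le2],\qquad \psi(U)=\exp\big(-L(\rho(U)-1)_+-\beta(2Q-Y(U))_+\big).$$

**Correcting Asymmetry** Choose four games of $S$ uniformly at random. Together with the test game they form a set $I$ of five games. Keep the results of the other $n-4$ games fixed, and let $y\in\{0,1\}^I$ range over hypothetical results on $I$.

For $t\in I$, let $a_t(y)$ be the baseline's log-odds for game $t$ when trained on the other $n$ games. This does not depend on $y_t$, so $a$ is a function on the 80 edges of the cube $\{0,1\}^I$. If any of these 80 MLEs fails to exist, set $g=0$. Otherwise let $g$ be the unique function on edges that maximizes
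$$\Psi(g)=\min_{y\in\{0,1\}^I}\sum_{t\in I}g_t(y)\big(y_t-\sigma(a_t(y))\big)-\|g\|_2^2. \tag{1}$$
Let $g(S,z)$ be its value on the edge that varies the test result and fixes the four observed results.

**Prediction** Saferating outputs
$$F^*(S,z)=F_0(S,z)+(1-\varepsilon)\,\varphi(U)\,w(z)+\varepsilon\,g(S,z). \tag{2}$$
A prediction takes one fit of the candidate, 81 BT fits and a quadratic program of fixed size. If $S$ has no MLE, then $F^*=F_0$.

## 4 Guarantees

All proofs are in App. A.

### 4.1 Safety and Retained Gains

**Theorem 1 (Safe Use of Side Information).** *For every $K\ge2$ there is a constant $C$ such that the following holds whenever $\min(k,n/k)\ge C\varepsilon^{-6}\log^2n$. Let $F_1$ be any candidate with log-odds in $[-2K,2K]$.*

*(a) For every dataset $D$ of $n+1$ binary games,*
$$\mathrm{LOO}(F^*,D)\le\mathrm{LOO}(F_0,D).$$
*Hence $\mathrm{Risk}_P(F^*)\le\mathrm{Risk}_P(F_0)$ for every distribution $P$.*

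*(b) If $D$ is $K$-regular, the leave-one-out inequality is strict, and*
$$\mathrm{LOO}(F_0,D)-\mathrm{LOO}(F^*,D)\ \ge\ (1-2\varepsilon)\big[\mathrm{LOO}(F_0^\nu,D)-\mathrm{LOO}(F_1^\nu,D)\big]-\frac{3\varepsilon k}{n}.$$

*(c) If $g$ is omitted from (2), the displayed inequalities hold up to an additive $n^{-14}$. This variant reports ratings whenever the candidate does.*

The theorem does not exploit samples without an MLE. It remains true if $F_0$ and $F^*$ use any other common fallback on them. It can also be applied to several disjoint tasks with independent votes, each using the others as side information. The risk guarantee then holds for every task separately.

### 4.2 Sample Efficiency

Call $P$ *$\kappa$-spread* if every pair is drawn with probability between $1/(\kappa k^2)$ and $\kappa/k^2$, and every model beats each opponent with probability at least $1/\kappa$. The win probabilities need not follow the BT model. Let $R^*$ minimize the expected loss among ratings, and let $\mathcal E(F)$ be $\mathrm{Risk}_P(F)$ minus the expected loss of $R^*$.

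**Theorem 2 (Excess Loss).** *Fix $\kappa$ and take $K\ge K_0(\kappa)$. There are $c,C>0$, depending only on $\kappa$ and $K$, such that if $\min(k,n/k)\ge C\varepsilon^{-6}\log^3n$, then for every $\kappa$-spread $P$ and every candidate as in Theorem 1,*
$$\mathcal E(F^*)\le\min\Big\{\mathcal E(F_0),\ (1-2\varepsilon)\,\mathcal E(F_1^\nu)+\frac{C\varepsilon k}{n}\Big\},\qquad\text{while}\qquad\mathcal E(F_0)\ge\frac{ck}{n}.$$

For example, if a benchmark supplies the optimal ratings, Saferating has only an $O(\varepsilon)$ fraction of the baseline's excess loss. If the benchmark is adversarial, Saferating loses nothing.

### 4.3 What Safety Requires

A *BT distribution* draws a pair from an arbitrary distribution, has no further features, and draws $y$ with mean $\sigma(x\cdot R)$. In this subsection, games have no further features.

**Theorem 3 (Ratings Alone Cannot Be Safe).** *Fix any $n$ and $k$. Let $F$ agree with $F_0$ on training sets without an MLE, and suppose $\mathrm{Risk}_P(F)\le\mathrm{Risk}_P(F_0)$ for every BT distribution.*

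*(a) If $F$ reports ratings, then $F=F_0$ almost surely on every training set.*

*(b) If the pairs in a training set form a tree, then $F=F_0$ almost surely on those pairs, whatever the form of $F$.*

Thus, on the event that the MLE exists, every nontrivial way of shrinking ratings loses under some BT distribution. This includes the task ratings of Polyrating, however its priors are tuned. It also shows that the error in Theorem 1(c) cannot be zero.

**Theorem 4 (Many Models Are Needed).** *Let $n\to\infty$ with $2\le k\le\log n/(10\log\log n)$ and $\nu\le1/4$. There is a candidate with log-odds in $[-2,2]$ with the following property. For every predictor $F$ whose risk is at most that of $F_0$ under all BT distributions, there is a $9$-spread BT distribution under which*
$$\mathcal E(F_1^\nu)=o(1/n),\qquad\text{but}\qquad\mathcal E(F)\ge(1-o(1))\,\mathcal E(F_0)\ge ck/n.$$

The polylogarithmic condition on $k$ in Theorem 2 is therefore necessary up to its exponent.

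## 5 Related Work

**Ratings with Side Information** Our question comes from the design goals of Dekoninck et al. (2025). Shrinkage for paired comparisons is studied by Ragain et al. (2018), Gu and Koenker (2021), and Varin and Firth (2024). Maia Polo et al. (2026) combine automatic and human ratings, and Bekci et al. (2026) give finite-sample risk bounds for shrinkage in choice models. For prediction-powered inference, Mani et al. (2025) show that an asymptotic no-harm guarantee can fail in finite samples. We know of no earlier result that dominates the BT MLE exactly, where it exists, while removing a constant fraction of its excess loss.

**Admissibility** Hodges and Lehmann (1952) posed the problem of using prior information subject to a bound on risk. Brown (1981) characterizes admissible rules on finite sample spaces, and Meeden et al. (1998) prove admissibility of the MLE in decomposable log-linear models. Theorem 3 uses their stepwise Bayes method and an identity of Diaconis and Ylvisaker (1979). Ghosh and Sinha (1981) study second-order admissibility in logistic models, and Komaki (1996) improves plug-in predictions asymptotically by leaving the model. Our correction also leaves the model, but its guarantee is exact and holds on each dataset. Theorem 4 is a quantitative form of the classical argument that superefficiency is confined to small sets.

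**Prediction and Aggregation** Reducing expected loss to a leave-one-out problem on a cube goes back to Haussler et al. (1994). Mourtada and Gaïffas (2022) refit logistic models on hypothetical test results. Lemma 2 combines de Finetti's principle that incoherent forecasts are dominated (see Predd et al., 2009) with the compatibility condition for conditional distributions (Besag, 1974). The gate borrows from aggregation along a segment (Audibert, 2007), regret bounds that favor one baseline (Even-Dar et al., 2008), and stability tests (Dwork and Lei, 2009).

## 6 Limitations

Our results concern binary votes and log loss, and do not cover draws scored as $1/2$. Safety holds on average over the predictor's randomness and the test game, not for each pair or each run. The conclusion about test loss needs i.i.d. games and side information independent of them, so it does not cover adaptive matchmaking. Gains are proved only for regular data. The constants grow quickly with $K$, and one comes from a compactness argument. We assume exact arithmetic, report no experiments, and do not claim that current leaderboards meet the size conditions.

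## 7 Conclusion

With sufficiently many models and binary votes per model, side information can be used without any increase in expected log loss over BT maximum likelihood. On regular data, almost all of its benefit can be kept. Ratings alone cannot give this exact guarantee on samples where the MLE exists, but ratings with a pair-dependent correction can.

## A Proofs

Constants $c,C>0$ depend only on $K$, and also on $\kappa$ where it appears. We use $|\partial_\eta\ell|\le1$ and $\partial_\eta^2\ell=\sigma'\le1/4$. The Laplacian of $D$ has norm at most $2\deg(D)$. Hessians are inverted on the subspace of vectors with sum zero.

### A.1 Stability of the Baseline

**Lemma 1 (Stability).** *Let $\lambda_2(D)\ge m/K$, $\|R^\circ\|_\infty\le K$ and $v=\nabla\mathcal L(D,R^\circ)$. If the right side of either bound*
$$\|\hat R(D)-R^\circ\|_2\le C\|v\|_2/m,\qquad\|\hat R(D)-R^\circ\|_\infty\le C\|v\|_\infty\log k/m$$
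*is less than $1$, then the MLE exists and that bound holds.*

*Proof.* Let $H(R)$ be the Hessian, and solve $R'(s)=-H(R(s))^{-1}v$ with $R(0)=R^\circ$. The gradient along this path is $(1-s)v$. While $\|R-R^\circ\|_\infty\le1$, the matrix $H$ is a weighted Laplacian with second eigenvalue at least $cm$. This gives $\|H^{-1}v\|_2\le C\|v\|_2/m$.

Since $e^{-tH}$ is a stochastic matrix, we also have
$$\|H^{-1}v\|_\infty\le\int_0^\infty\|e^{-tH}v\|_\infty\,dt\le\|v\|_\infty\int_0^\infty\min(1,\sqrt k\,e^{-cmt})\,dt\le C\|v\|_\infty\log k/m.$$
Under either hypothesis the path stays in this region up to $s=1$, where the gradient vanishes. ∎

### A.2 The Correction

For two games $s,t\in I$ and fixed results of the other three, define the *asymmetry*
$$\omega=\big[a_s(y_t=1)-a_s(y_t=0)\big]-\big[a_t(y_s=1)-a_t(y_s=0)\big].$$

**Lemma 2 (Asymmetry Yields a Gain).** *Suppose all 80 MLEs exist, and let $g$ maximize (1) with value $\Psi^*$. For every $y\in\{0,1\}^I$,*
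$$\sum_{t\in I}\big[\ell(a_t(y),y_t)-\ell(a_t(y)+g_t(y),y_t)\big]\ge\Psi^*\ge0.$$
*If $|a|\le B$ on all edges, then $\Psi^*\ge c_B\,\omega^2$ for every asymmetry $\omega$ in the cube.*

*Proof.* The first claim follows from $\ell(a,y)-\ell(a+g,y)\ge g(y-\sigma(a))-g^2/8$ and $\Psi(0)=0$.

For a distribution $\pi$ on the cube and an edge with endpoints $y^0,y^1$, put
$$b=\pi(y^1)\sigma(-a)-\pi(y^0)\sigma(a).$$
The minimax theorem gives
$$\Psi^*=\min_\pi\max_g\big(g\cdot b-\|g\|_2^2\big)=\min_\pi\|b\|_2^2/4.$$
Fix a minimizer. Some vertex has mass at least $1/32$, and neighboring vertices satisfy $\pi(y')\ge\sigma(-B)\pi(y)-\|b\|_2$. If $\|b\|_2$ is below a small constant depending on $B$, all masses are therefore bounded below. On every edge we then have
$$a=\log\pi(y^1)-\log\pi(y^0)+O_B(\|b\|_2).$$
The logarithms cancel in $\omega$, so $|\omega|\le C_B\|b\|_2$. If $\|b\|_2$ exceeds that constant, the same bound follows from $|\omega|\le4B$. ∎

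The next lemma is the main step. It holds for every dataset that meets its hypotheses, with no genericity assumption.

**Lemma 3 (The MLE Is Asymmetric).** *For every $K$ there are $\delta,m_0,c>0$ with the following property. Suppose $m\ge m_0$, $\lambda_2(D)\ge m/K$, $\deg(D)\le Km$, no pair meets more than $\delta m$ times, and the MLE exists with $\|\hat R(D)\|_\infty\le K$. Then there is a set $I\subset D$ of five games for which all 80 MLEs exist, $|a|\le2K+1$, and some asymmetry satisfies $|\omega|\ge cm^{-4}$.*

*Proof.* The bound on $\lambda_2$ implies that every model plays at least $m/(2K)$ games, so it has at least $1/(2K\delta)$ opponents. For small $\delta$ we can choose five games on six distinct models, of the form
$$1=(i,j),\quad2=(i,l),\quad3=(i,\cdot),\quad4=(j,\cdot),\quad5=(j,\cdot).$$
Reversing the order of the models in a game changes asymmetries at most by a sign, so we orient the games as listed. Each of the 80 training sets differs from $D$ in at most five games. For large $m$, Lemma 1 gives existence and the bound on $a$.

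Suppose the last claim fails. Then there is a sequence of such datasets with $m\to\infty$ and $\delta\to0$ in which all asymmetries between games 1 and 2 are $o(m^{-4})$.

*Step 1: an analytic family.* Obtain $D^\circ$ from $D$ by deleting games 1 and 2 and setting $y_3=y_4=y_5=0$. Let $R^\circ=\hat R(D^\circ)$ and $M(R)=\nabla\mathcal L(D^\circ,R)/m$. We have $\|M'(R^\circ)^{-1}\|\le C$. On the complex ball $\|R-R^\circ\|_2\le1/2$, the degree bound gives
$$\|M'(R)-M'(R^\circ)\|\le C\|R-R^\circ\|_2.$$
By the contraction mapping theorem, the equation
$$M(\Theta(u))=\sum_{t=1}^5u_tx_t \tag{3}$$
has a holomorphic solution with $\Theta(0)=R^\circ$ and $\|\Theta(u)-R^\circ\|_2\le1/2$. It is defined on a polydisc in $\mathbb C^5$ whose radius depends only on $K$, and it is real for real $u$.

For $t=1,2$, put $\eta_t=x_t\cdot\Theta$, $p_t=\sigma(\eta_t)$ and $v_t=\sigma'(\eta_t)$. Write $\partial_t=\partial/\partial u_t$. Since $M'$ is symmetric, $\partial_2\eta_1=\partial_1\eta_2$.

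*Step 2: three derivatives tend to zero.* For $t\in\{1,2\}$ and $y\in\{0,1\}$, let $s_{t,y}(h,u)$ solve
$$s=h\big(y-p_t(u+se_t)\big).$$
These solutions are holomorphic on a smaller polydisc of fixed radius. Define
$$\Omega(h,u)=\eta_1(u+s_{2,1}e_2)-\eta_1(u+s_{2,0}e_2)-\eta_2(u+s_{1,1}e_1)+\eta_2(u+s_{1,0}e_1).$$
At $h=1/m$ and $u=h(0,0,y_3,y_4,y_5)$, the vector $\Theta(u+s_{t,y}e_t)$ solves the likelihood equations with results $y_3,y_4,y_5$ and with game $t$ added with result $y$. At these eight points, $\Omega$ is therefore the asymmetry between games 1 and 2.

Expanding in $h$ gives
$$s_{t,y}=h(y-p_t)(1-hv_t\partial_t\eta_t)+O(h^3).$$
The terms of order $h$ in $\Omega$ cancel by symmetry. Hence $\Omega=h^2\Xi$, where $\Xi$ is holomorphic and uniformly bounded, and
$$\Xi(0,u)=\partial_2\eta_1\,(v_1\partial_1\eta_1-v_2\partial_2\eta_2)+(\tfrac12-p_2)\,\partial_2^2\eta_1-(\tfrac12-p_1)\,\partial_1^2\eta_2. \tag{4}$$
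By assumption, $\Xi=o(h^2)$ at the eight points. Taking first and second difference quotients and using Cauchy's estimates, we obtain
$$\partial_4\Xi(0,0)\to0,\qquad\partial_3\partial_4\Xi(0,0)\to0,\qquad\partial_5\partial_4\Xi(0,0)\to0. \tag{5}$$

*Step 3: the models decouple.* For $\alpha\in\{i,j,l\}$, let $n_{\alpha o}$ count the games in $D^\circ$ against opponent $o$. Let $\mu_\alpha$ place mass $n_{\alpha o}/m$ at $R^\circ_o$ for each $o$, and set
$$G_\alpha(\theta)=\int\sigma(\theta-\xi)\,d\mu_\alpha(\xi).$$
These measures have uniformly bounded support and total mass in $[c,C]$.

In coordinate $\alpha$ of (3), replace each opponent's rating $\Theta_o(u)$ by $R_o^\circ$. By Cauchy–Schwarz, the error is at most
$$\frac Cm\Big(\sum_on_{\alpha o}^2\Big)^{1/2}\le C\sqrt{K\delta}\to0.$$
Pass to a subsequence on which the three measures converge weakly and, by Montel's theorem, each $\Theta_\alpha$ converges with all derivatives to a function $\theta_\alpha$. In the limit, $G_\alpha(\theta_\alpha(u))-G_\alpha(\theta_\alpha(0))$ equals
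$$u_1+u_2+u_3,\qquad-u_1+u_4+u_5,\qquad-u_2$$
for $\alpha=i,j,l$, respectively.

Write $q_\alpha=1/G_\alpha'$, a positive function of real $\theta_\alpha$. On functions of $(\theta_i,\theta_j,\theta_l)$ we then have $\partial_3=q_i\,\partial/\partial\theta_i$ and $\partial_4=\partial_5=q_j\,\partial/\partial\theta_j$. Equation (4) becomes
$$\Xi=q_i\big[v_1(q_i+q_j)-v_2(q_i+q_l)+(p_1-p_2)q_i'\big].$$
With $\tau=\tanh((\theta_i-\theta_j)/2)$, differentiation gives
$$\partial_4\Xi=q_iq_jv_1J,\qquad J=\tau(q_i+q_j)+q_j'-q_i'.$$
By (5), $J$ and both of its partial derivatives vanish at $u=0$.

*Step 4: a contradiction.* Since $\partial\tau/\partial\theta_i=(1-\tau^2)/2$, direct calculation gives
$$\frac{\partial J}{\partial\theta_i}-\frac{\partial J}{\partial\theta_j}+\tau J=(q_i-q_i'')+(q_j-q_j''). \tag{6}$$
We show that both terms on the right are positive. Fix $\alpha$, put $Z=\tanh((\theta_\alpha-\xi)/2)$, and average over $\xi$ with weights proportional to $\sigma'(\theta_\alpha-\xi)\,d\mu_\alpha(\xi)$. Then $G''/G'=-\mathbb EZ$ and $G'''/G'=(3\mathbb EZ^2-1)/2$. Therefore
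$$\frac{q-q''}{q}=\frac12+\frac32\,\mathbb EZ^2-2(\mathbb EZ)^2\ \ge\ \frac{1-\mathbb EZ^2}{2}>0.$$
This contradicts the vanishing of the left side of (6). ∎

### A.3 The Gate

We now assume the size condition of Theorem 1. Fix a dataset $D$ of $n+1$ games, a split $D=T\cup V$, and the fitted candidate $f$. For $t\in V$, put
$$\eta_t=F_0(D-t,z_t),\qquad w_t=w(z_t),\qquad\Delta_t=\ell(\eta_t,y_t)-\ell(\eta_t+w_t,y_t).$$
Both $|\Delta_t|$ and $(1-\varepsilon)|\gamma_t|$ are at most $|w_t|\le4K$.

**Lemma 4 (The Gate Is Almost Safe).** *For every split,*
$$\sum_{t\in V}\varphi(V-t)\,\Delta_t\ \ge\ \mathbf 1[\rho(V)\le1]\,(Y(V)-2Q)_+-Cn^{-14}\,\mathbf 1[\rho(V)\le3].$$

*Proof.* If either $\rho(V)$ or $\rho(V-t)$ is at most $3$, then $T$ is $2K$-balanced. Lemma 1, applied with $3K$, shows that both MLEs exist and $\|\hat R(D)-\hat R(D-t)\|_2\le C/m$. Consequently,
$$|\rho(V)-\rho(V-t)|\le\mu:=C\Big(\frac1{\nu m}+\frac1{\sqrt{\nu n}}\Big).$$
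The size condition gives $L\mu\le1/2$. If $\rho(V)>3$, every gate is closed and there is nothing to prove. Assume $\rho(V)\le3$.

We have $|\varphi-\psi|\le e^{-L}=n^{-15}$, so replacing $\varphi$ by $\psi$ changes the sum by at most $Cn^{-14}$. Moreover,
$$|\log\psi(V-t)-\log\psi(V)|\le L\mu+\beta|w_t|\le1.$$
Using $|e^s-1|\le2|s|$ for $|s|\le1$, we get
$$\sum_{t\in V}\psi(V-t)\Delta_t\ge\psi(V)\sum_{t\in V}\big(\Delta_t-2L\mu|w_t|-2\beta w_t^2\big). \tag{7}$$

By strong convexity of $\ell$ on $[-2K,2K]$, adding $w_t$ to $x_t\cdot R_T$ lowers the loss by at least $(1-\varepsilon)\gamma_t+4\beta w_t^2$. Put $\xi_t=\eta_t-x_t\cdot R_T$. Starting from $\eta_t$ instead changes this gain by at most $|w_t\xi_t|/4$. Each summand on the right of (7) is therefore at least
$$(1-\varepsilon)\gamma_t+2\beta w_t^2-|w_t|\big(|\xi_t|/4+2L\mu\big)\ \ge\ (1-\varepsilon)\gamma_t-\frac{\xi_t^2+L^2\mu^2}{\beta}.$$

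Since $\rho(V)\le3$, we have $\deg(V)\le3d$, $|V|\le3K\nu n$ and $\|\hat R(D)-R_T\|_2\le3r$. Thus $\sum_t\xi_t^2\le Cdr^2+C|V|/m^2$, and
$$\frac1\beta\sum_{t\in V}(\xi_t^2+L^2\mu^2)\le\frac C\varepsilon\Big(\nu^2k+\frac{L^2k}{\nu m}+L^2\Big)\le Q.$$
Here $C$ does not depend on $c_1$. The last inequality follows by first choosing $c_1$ small and then choosing the constant in the size condition large. The same choice ensures $\beta Q\ge L$.

The right side of (7) is now at least $\psi(V)(Y(V)-Q)$. If $Y(V)<Q$, then $\psi(V)\le n^{-15}$, so this is at least $-Cn^{-14}$. Otherwise it is nonnegative. Finally, $\psi(V)=1$ when $\rho(V)\le1$ and $Y(V)\ge2Q$. ∎

**Lemma 5 (Regular Data Split Well).** *Let $D$ be $K$-regular with $n$ or $n+1$ games. Place each game in $V$ independently with probability $\nu$. Then $\rho(V)\le1$ with probability at least $1-n^{-10}$.*

*Proof.* By Chernoff's bound, $\deg(V)\le d$ except with probability $ke^{-K\nu m/3}$. In that case $\lambda_2(T)\ge m/K-2d\ge m/(2K)$, so $T$ is $2K$-balanced.

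Let $G=\nabla\mathcal L(V,\hat R(D))$. The gradients of all games in $D$ sum to zero, so $\mathbb E\|G\|_2^2\le2\nu(n+1)$. As a function of the selection indicators, $\|G\|_2$ is convex and $\sqrt{2Km}$-Lipschitz. A convex $1$-Lipschitz function of independent $[0,1]$ variables exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Hence $\|G\|_2\le3\sqrt{\nu n}$ except with probability $e^{-\nu k/(4K)}$.

On the box $\|R\|_\infty\le K$, the function $\mathcal L(T,\cdot)$ is strongly convex with modulus $\sigma'(2K)m/(2K)$. The box contains $\hat R(D)$, where the gradient is $-G$. Therefore
$$\|\hat R(D)-R_T\|_2\le\frac{2K\|G\|_2}{\sigma'(2K)\,m}\le r.$$
The size condition bounds the total failure probability by $n^{-10}$. ∎

### A.4 Proof of Theorem 1

Let
$$A(D)=\sum_{t\in D}\mathbb E\big[\ell(\eta_t,y_t)-\ell(\eta_t+g(D-t,z_t),y_t)\big],$$
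where $\eta_t=F_0(D-t,z_t)$. The maximizer of (1) is unique, so the five leave-one-out runs that select the same set $I$ compute the same $g$. Grouping the terms by $I$ and applying Lemma 2 gives
$$A(D)\ge\binom n4^{-1}\sum_I\Psi_I^*\ge0,$$
where $\Psi_I^*=0$ if one of the 80 MLEs does not exist.

Splitting $D-t$ at random is the same as splitting $D$ and conditioning on $t\in V$, an event of probability $\nu$. By convexity of $\ell$ and $0\le\varphi\le1$,
$$(n+1)\big[\mathrm{LOO}(F_0,D)-\mathrm{LOO}(F^*,D)\big]\ge\frac{1-\varepsilon}{\nu}\,\mathbb E\sum_{t\in V}\varphi(V-t)\Delta_t+\varepsilon A(D). \tag{8}$$

If no split has $\rho(V)\le3$, Lemma 4 shows that (8) is nonnegative. If some split has $\rho(V)\le3$, then
$$\lambda_2(D)\ge m/(2K),\qquad\deg(D)\le2Km+3d,\qquad\|\hat R(D)\|_\infty\le3K,$$
and no pair meets more than $m/\log n+3d$ times. For small $c_1$ and large $n$, Lemma 3 applies with $3K$. Together with Lemma 2, it gives
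$$A(D)\ge cm^{-8}n^{-4}\ge cn^{-12}.$$
By the size condition, $\varepsilon A(D)$ strictly exceeds the possible harm $Cn^{-14}/\nu$ from Lemma 4. In both cases,
$$\mathrm{LOO}(F_0,D)-\mathrm{LOO}(F^*,D)\ge\frac{1-\varepsilon}{\nu(n+1)}\,\mathbb E\big[\mathbf 1[\rho(V)\le1]\,(Y(V)-2Q)_+\big]\ge0. \tag{9}$$
This proves (a).

If $D$ is $K$-regular, Lemma 5 puts us in the second case, so the improvement is strict. Write $\Gamma=\mathrm{LOO}(F_0^\nu,D)-\mathrm{LOO}(F_1^\nu,D)$. The same conditioning argument gives $\mathbb EY(V)=(1-\varepsilon)\nu(n+1)\Gamma$. By Lemma 5 and $|Y(V)|\le Cn$, the middle term of (9) is at least
$$(1-\varepsilon)^2\Gamma-2\varepsilon k/n-Cn^{-10}/\nu.$$
This proves (b) when $\Gamma\ge0$. When $\Gamma<0$, it follows from (a).

If $g$ is omitted, (8) holds without $\varepsilon A(D)$. The uncompensated harm is at most $Cn^{-15}/\nu\le n^{-14}$, which proves (c). ∎

### A.5 Proof of Theorem 2

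**Lemma 6 (Typical Data).** *Let $P$ be $\kappa$-spread, $K\ge K_0(\kappa)$ and $m\ge C\log^3n$. With probability at least $1-n^{-10}$, a sample of any given size in $[n/2,n+1]$ satisfies*
$$\lambda_2\ge m/K,\qquad\deg\le Km,\qquad\|\hat R\|_\infty\le K,\qquad\|\hat R-R^*\|_\infty\le C\sqrt{(\log n)^3/m},$$
*and is $K$-regular if also $k\ge C\log n$. Moreover, $ck/n\le\mathcal E(F_0)\le Ck/n$.*

*Proof.* The expected loss is coercive, so $R^*$ exists. Take $\tau\in[\min R^*,\max R^*)$, and sum the first-order conditions over the models rated above $\tau$. This shows that the average of $\sigma(R_j^*-R_i^*)$ over pairs with $R_i^*>\tau\ge R_j^*$ is at least $\kappa^{-3}$. A constant fraction of these pairs thus have rating gap at most $C$, so at least $ck$ models lie within $C$ of $\tau$. As this holds for every such $\tau$, the range of $R^*$ is bounded in terms of $\kappa$. Choose $K_0\ge\|R^*\|_\infty+1$.

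Chernoff's bound controls the degrees and, when $k\ge C\log n$, the pair counts. For $\lambda_2$, we use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite matrices of norm at most $2$, in dimension at most $k$ and with expectation at least $\mu I$, is at least $\mu I/2$ except with probability $ke^{-\mu/16}$. Here $\mu=m/(2\kappa)$ on vectors with sum zero. Bernstein's inequality gives $\|\nabla\mathcal L(S,R^*)\|_\infty\le C\sqrt{m\log n}$, and Lemma 1 gives the bounds on $\hat R$.

On this event, $\|\hat R-R^*\|_2$ is within constant factors of $\|\nabla\mathcal L(S,R^*)\|_2/m$. The second moment of this gradient norm is between $cn$ and $Cn$. On the box $\|R\|_\infty\le K$, the Hessian of the expected loss has eigenvalues between $c/k$ and $C/k$. The event therefore contributes order $n/(m^2k)=k/n$ to $\mathcal E(F_0)$.

Its complement is negligible because $|F_0|\le k\log n$ always. To see this, consider a gap $\Delta$ between consecutive MLE ratings. The lower group wins at least one game against the upper group, since otherwise no MLE exists. The likelihood equations bound the number of such wins by $ne^{-\Delta}$, so $\Delta\le\log n$. ∎

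We can now prove Theorem 2. Theorem 1(a) gives the first upper bound, and Lemma 6 gives the lower bound. Taking expectations in Theorem 1(b), and using (a) on the irregular datasets, gives
$$\mathcal E(F^*)\le(1-2\varepsilon)\mathcal E(F_1^\nu)+\big[\mathcal E(F_0)-\mathcal E(F_0^\nu)\big]+2\varepsilon\mathcal E(F_0^\nu)+4\varepsilon k/n.$$
Let $\Lambda(R)$ be the excess expected loss of ratings $R$. Outside an event of probability $2n^{-10}$, Lemmas 5 and 6 give $\|\hat R-R_T\|_2\le r\le C\varepsilon\sqrt{k/m}$. The second moment of $\|\hat R-R^*\|_2$ on the remaining event is at most $Ck/m$. By convexity and the Hessian bound,
$$\Lambda(\hat R)-\Lambda(R_T)\le\frac Ck\|\hat R-R^*\|_2\|\hat R-R_T\|_2,\qquad\Lambda(R_T)\le\frac Ck\|R_T-R^*\|_2^2.$$
Hence the bracket is at most $C\varepsilon k/n$, and $\mathcal E(F_0^\nu)\le Ck/n$. ∎

### A.6 Proof of Theorem 3

For (a), suppose $F$ differs from $F_0$ on some training set, and choose one whose set $E$ of pairs is minimal. For (b), suppose the claim fails and let $E$ be the tree. Any log-odds on a tree come from ratings, and proper subsets of a tree admit no MLE.

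In both cases, consider BT distributions with ratings $R$ and a pairing distribution $\pi$ supported on $E$. The risk difference involves only training sets $S$ that have an MLE and have counts $n_e\ge1$ for all $e\in E$. On each of them, $F$ predicts on $E$ using some random ratings $\tilde R$. These have finite mean because the risk is finite.

Integrate the risk difference against $\prod_{e\in E}\pi_e^{-1}\,d\pi\,dR$. An ordered training set $S$ has probability $e^{-\mathcal L(S,R)}\prod_e\pi_e^{n_e}$. The first factor decays exponentially in $R$ because the MLE exists, so all integrals converge. The Dirichlet integral gives test pair $e$ a weight proportional to $n_e$. The contribution of $S$ is therefore a positive multiple of
$$\int e^{-\mathcal L(S,R)}\,\mathbb E\sum_{t\in S}\big[\ell(x_t\cdot\tilde R,\sigma(x_t\cdot R))-\ell(x_t\cdot\hat R,\sigma(x_t\cdot R))\big]\,dR.$$
Since $\int\nabla e^{-\mathcal L(S,R)}\,dR=0$, the weighted average of $\sum_tx_t\sigma(x_t\cdot R)$ equals $\sum_tx_ty_t$. The contribution is thus a positive multiple of
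$$\mathbb E\,\mathcal L(S,\tilde R)-\mathcal L(S,\hat R).$$
This is nonnegative for every $S$ and positive for the chosen one. The risk difference is then positive for some $(\pi,R)$, a contradiction. ∎

### A.7 Proof of Theorem 4

Use uniform pairings and coordinates $\vartheta_i=R_i-R_k\in(-1,1)$ for $i<k$. These distributions are $9$-spread. Give $\vartheta$ the prior density $p(\vartheta)=\prod_i\cos^2(\pi\vartheta_i/2)$, for which $\mathbb E\|\nabla\log p\|_2^2=\pi^2(k-1)$. We write $\tilde O$ for bounds up to powers of $\log n$, which also absorb powers of $k$.

*No predictor gains much on average.* Consider a sample with $\lambda_2\ge m/K$ and $\|\hat R\|_\infty\le K$. Taylor's theorem gives
$$\nabla\mathcal L(S,\vartheta)=H(\vartheta-\hat\vartheta)+\tilde O\big(n\|\vartheta-\hat\vartheta\|_2^2\big),\qquad\|H^{-1}\|=\tilde O(1/n).$$
Integration by parts gives $\mathbb E[\nabla\mathcal L\mid S]=\mathbb E[\nabla\log p\mid S]$. These two identities bound $\|\mathbb E[\vartheta\mid S]-\hat\vartheta\|_2$ by
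$$\tilde O(1)\,\mathbb E\big[\|\nabla\log p\|_2/n+\|\vartheta-\hat\vartheta\|_2^2\ \big|\ S\big].$$
Expanding $\sigma$ gives the same bound for the difference between each posterior win probability and its MLE prediction.

The largest possible average gain over $F_0$ is the expected Kullback–Leibler divergence between these two predictions. On the samples considered, it is at most a constant times their squared difference. By Jensen's inequality and Lemma 6, its expectation is $\tilde O(n^{-2})$. The other samples contribute $\tilde O(n^{-10})$.

*The candidate gains on a large set.* Let the candidate round each coordinate of its MLE to a grid of spacing $n^{-1/2}\log^3n$ and clip it to $[-1,1]$. Let $B$ be the set of $\vartheta\in[-1/2,1/2]^{k-1}$ whose coordinates are all within $n^{-1/2}/\log n$ of the grid.

The candidate receives at least $n/2$ games except with exponentially small probability. For $\vartheta\in B$, Lemma 6 then shows that it finds the nearest grid point except with probability $O(n^{-10})$. Hence $\mathcal E(F_1^\nu)=o(1/n)$ uniformly on $B$. For large $n$, the prior mass of $B$ is at least $(\log n)^{-5k}\ge n^{-1/2}$.

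The gain of $F$ over $F_0$ is nonnegative everywhere and averages $\tilde O(n^{-2})$. It is therefore $\tilde O(n^{-3/2})$ at some point of $B$. Since $\mathcal E(F_0)\ge ck/n$ by Lemma 6, the theorem follows. ∎
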